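\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\1}{\mathbf 1}
\setlist[enumerate]{label=(\roman*)}

\title{The Smallest Conservative Variance in\\ Design-Based Time-Series GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In design-based time-series GMM, HAC estimators converge to the design variance plus the long-run variance of the mean-moment path \citep{Glinnan}. That result needs a short-memory mean path and leaves open how much of the excess is unavoidable. This paper finds the unavoidable part. Given a bound on the serial dependence created by the shocks, a single variance estimator is conservative and bounded whatever the shape of the mean path, and at each ergodic law of the data no conservative estimator is asymptotically smaller. Its limit never exceeds the HAC limit and can be smaller by any factor. The limit equals the design variance for all designs driven by an ergodic environment exactly when that environment has zero entropy. A second-moment version is computed by a semidefinite program, accepts covariates without an orthogonality condition, and gives asymptotically shortest confidence sets for Gaussian data. With no bound on dependence, the HAC limit cannot be improved.
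\end{abstract}

\noindent\textbf{Keywords:} Design-based inference; HAC standard errors; Sharp variance bounds; Entropy; Semidefinite programming.

\noindent\textbf{JEL codes:} C12, C14, C22, C32.

\section{Introduction}

Consider a researcher who estimates the average impulse response over a historical episode and regards only the shocks as random. If the response differs across dates, the moment conditions hold on average but not date by date. Their date-specific means form a fixed \emph{mean path}, and a standard error computed from the observed moments counts the movement of that path as noise. How much of that movement must be counted?

\citet{Glinnan} gives the benchmark. If the mean path has absolutely summable Ces\`aro autocovariances, his Proposition~1 and Theorem~2 show that HAC estimators converge to $\Omega_R^+=\Omega_R+\Omega_\mu$. Here $\Omega_R$ is the design long-run variance and $\Omega_\mu\succeq0$ is the long-run variance of the path. For a scalar estimand, write $v\le v^+$ for the two resulting sandwich variances. The summability condition excludes unmodeled breaks, trends and seasonals. Projection on covariates can narrow the gap, but it needs covariates that track the path and are long-run orthogonal to the innovations.

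This paper replaces $v^+$ by two bounds,
\[
v\ \le\ v^\ast\ \le\ v^\sharp\ \le\ v^+ ,
\]
which need neither covariates nor summability of the mean path. They use a bound on the dependence that the \emph{shocks} create. In a local projection, for instance, the horizon often supplies one.

The first result identifies $v^\ast$ as the best possible limit. Theorem~\ref{thm:main} constructs a conservative estimator that attains $v^\ast$. It also shows that no conservative estimator, of any functional form, falls below $v^\ast$ at any ergodic law of the data. The comparison holds separately at each law.

The second result says when no conservativeness is needed. By Theorem~\ref{thm:entropy}, the same estimator is consistent for $v$ whenever the mean path can be coded at zero rate. This covers breaks, trends and seasonals of unknown form, and also some paths whose autocovariances are those of white noise. Zero entropy is the exact boundary for an ergodic environment.

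The third result is computational. The bound $v^\sharp$ uses only autocovariances and is estimated by a semidefinite program (Theorem~\ref{thm:sdp}). For Gaussian data the resulting Wald interval is asymptotically shortest among all valid confidence sets (Theorem~\ref{thm:length}). That theorem also shows that a bound on dependence is necessary for any gain over $v^+$.

Section~\ref{sec:motivation} gives an example and Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:main} states the main results, Section~\ref{sec:se} treats the semidefinite program, and Section~\ref{sec:length} treats interval length. All proofs are in the appendix.

\section{Motivation}\label{sec:motivation}

Let $Y_t=\beta_tW_t+u_t$, where the shocks $W_t$ are independent fair signs and $(\beta_t,u_t)$ is fixed. Put $x_t=W_tY_t=\beta_t+u_tW_t$. The average of $x_1,\dots,x_T$ is unbiased for the average effect, and $T$ times its variance is $v_T=T^{-1}\sum_tu_t^2$. Set $x_t=\beta_t=0$ outside the sample.

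\begin{lemma}\label{lem:filter}
For every unit vector $w\in\R^L$,
\[
\E\,\frac1T\sum_{t\in\mathbb Z}\Big(\sum_{j=1}^Lw_jx_{t+j}\Big)^2
=v_T+\frac1T\sum_{t\in\mathbb Z}\Big(\sum_{j=1}^Lw_j\beta_{t+j}\Big)^2 .
\]
\end{lemma}

Every filter therefore gives a conservative estimator. Equal weights give the estimator of \citet{NW}, $L=1$ gives the sample second moment, and $w\propto(1,-1)$ gives the first-difference estimator. HAC measures the effect path at frequency zero, although any other frequency would do. The best filter adds only the essential infimum of the path's spectral density.

That addition can be unavoidable. Suppose that $(\beta_t)$ was drawn from a stationary Gaussian law with spectral density $f_\beta$ and that, independently, $u_t$ was drawn i.i.d.\ $\mathcal N(0,\sigma^2)$. Unconditionally, $(x_t)$ is Gaussian with spectral density $\sigma^2+f_\beta$ and is independent of $(W_t)$. Moving a constant from $f_\beta$ to $\sigma^2$ raises the design variance and leaves the law of the data unchanged.

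Table~\ref{tab} reports the limits for four effect paths. The first is the centered effect process of Design~A in \citet{Glinnan}. There the limiting HAC interval is $\sqrt{19}\approx4.4$ times as long as necessary. With autoregressive coefficient $\varrho\in(0,1)$, the ratio $v^+/v^\ast$ is $(1+\varrho)/(1-\varrho)$, which is unbounded. In the last row the spectrum is flat, so no linear filter helps, yet $v^\ast=v$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Effect path $\beta_t$ & HAC & $L=1$ & Difference & $v^\sharp$ & $v^\ast$\\
\midrule
Gaussian AR(1), variance 1, $\varrho=0.9$ & 20 & 2 & 1.1 & $20/19$ & $20/19$\\
Gaussian AR(1), variance 1, $\varrho=-0.9$ & $20/19$ & 2 & 2.9 & $20/19$ & $20/19$\\
$\operatorname{sign}(t-T/2)+(-1)^t$ & $\infty$ & 3 & 3 & 1 & 1\\
$\sqrt2\cos(2\pi\sqrt2\,t^2)$ & 2 & 2 & 2 & 2 & 1\\
\bottomrule
\end{tabular}
\caption{Analytic variance limits when $v=\sigma^2=1$ and dates are known to be independent under the design. The last two columns follow from Theorem~\ref{thm:entropy} and Proposition~\ref{prop:spectral}.}
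\label{tab}
\end{table}

\section{Related literature}\label{sec:lit}

One strand of work shows that standard variance estimators are conservative under heterogeneous means. It begins with \citet{Neyman}, and the upward bias of HAC appears in \citet{GW}. Design-based versions for time series are given by \citet{LinDing}, \citet{Glinnan} and \citet{DLZZ}. The estimand and the first-order GMM theory used here are Glinnan's. Difference-based estimators such as those of \citet{Chan} remove the bias when the mean is piecewise smooth.

A second strand optimizes the bound. \citet{AGL} derive the sharp bound implied by the outcome marginals in a completely randomized experiment. \citet{HMS} select among quadratic bounds using prior information. Closest to this paper, \citet{Yap} characterizes the quadratic forms that are conservative under arbitrary means and a given cone of covariances, and proves optimality properties of eigenvalue truncation. He also states the program for the best form at known second moments, and passes to an average-case criterion because they are unknown. Here the best bound is attained from the data, and the competitors need not be quadratic. Remark~\ref{rem:quad} shows that every fixed quadratic form can lose by an arbitrarily large factor.

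Three ideas come from other fields. Extracting the largest noise component from a spectrum is due to \citet{Pisarenko} and underlies the canonical decomposition of \citet{HT}. \citet{Georgiou} computes a moving-average component of maximal variance by convex optimization, and the program in Section~\ref{sec:se} is of that type with a long-run variance as objective. Optimizing a functional over a confidence neighborhood of the empirical law is the one-sided method of \citet{Donoho}. The separation of a zero-entropy signal from noise goes back to \citet{Furstenberg}. The contribution here is the characterization and attainment of the best design-based variance bound.

\section{Setup and main results}\label{sec:main}

\subsection{Estimand and first-order conditions}

Unless a law is named, probabilities refer to the design, in which the environment is fixed and the shocks are redrawn. Let $g_t(\theta)$ be the date-$t$ moment, $g_N(\theta)$ its average over $t\le T$, and $\bar m_T=\E g_N$. The estimator $\widehat\theta$ minimizes $g_N^\top\widehat Ag_N$, and $\theta_T^\star$ minimizes $\bar m_T^\top A\bar m_T$. The target is a smooth scalar $\tau_T=h(\theta_T^\star)$, estimated by $\widehat\tau=h(\widehat\theta)$.

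Let $x_t\in\R^d$ stack $g_t(\theta_T^\star)-\bar m_T(\theta_T^\star)$ and any observed variables $z_t$, such as covariates or shocks. Let $\widehat x_t$ stack $g_t(\widehat\theta)-g_N(\widehat\theta)$ and $z_t$. Write $\mu_t=\E x_t$ for the mean path and $e_t=x_t-\mu_t$ for the innovation. All of these may depend on $T$. For a fixed $a\in\R^d$, put $v_T=\Var(T^{-1/2}\sum_ta^\top x_t)$. The GMM structure enters only through two conditions.

\begin{assumption}\label{ass:plug}
There is an estimator $\widehat a\to_pa$. Moreover, $\sum_{t\le T}\|\widehat x_t-x_t\|^2=O_p(1)$ and $\sup_TT^{-1}\sum_{t\le T}\E\|x_t\|^2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:clt}
$v_T\to v>0$ and $\sqrt T(\widehat\tau-\tau_T)\Rightarrow\mathcal N(0,v)$.
\end{assumption}

Under his Assumptions 1--8, Theorem~1 of \citet{Glinnan} gives $\sqrt T(\widehat\theta-\theta_T^\star)\Rightarrow\mathcal N(0,H\Omega_RH^\top)$, where $H=(G^\top AG)^{-1}G^\top A$ and $G$ is the limiting Jacobian. Take $a^\top=(\mathcal JH,0)$, with $\mathcal J$ the limiting gradient of $h$. The root-$T$ rate and his square-integrable envelopes give Assumption~\ref{ass:plug}, provided $z_t$ has bounded average second moments. Under either dependence condition below, $v_T\to\mathcal JH\Omega_RH^\top\mathcal J^\top$ by dominated convergence, so Assumption~\ref{ass:clt} holds when that limit is positive. Assumption~\ref{ass:clt} is used only for coverage.

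The lower bounds concern the \emph{sample-mean case}, in which $x_t$ is observed, $\widehat x_t=x_t$, $\widehat a=a$, $\widehat\tau=T^{-1}\sum_ta^\top x_t$ and $\tau_T=T^{-1}\sum_ta^\top\mu_t$. This is GMM with moment $x_t-\theta$.

\subsection{The design model and the sharp bound}

Give $(\R^d)^{\mathbb Z}$ the product topology. For a law $Q$ on this space, $SQ$ denotes the law of $(x_{t+1})_{t\in\mathbb Z}$. What is known about the design is described by a set $\Q$ of such laws, which need not be stationary.

\begin{assumption}\label{ass:model}
For some known $r>2$:
\begin{enumerate}
\item $\Q$ is weakly closed and $S\Q=\Q$. Every $Q\in\Q$ has strong mixing coefficients at most $\alpha_\ell\le1$, where $\alpha_0=1$ and $\sum_\ell\alpha_\ell^{1-2/r}<\infty$.
\item The law of $(x_1,\dots,x_T)$ is the restriction of some $Q_T\in\Q$.
\item $\sup_TT^{-1}\sum_t\E\|x_t\|^r<\infty$ and $\lim_{M\to\infty}\limsup_TT^{-1}\sum_t\E\|x_t\|^r\1\{\|x_t\|>M\}=0$.
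\end{enumerate}
\end{assumption}

Apart from the moment bound, the following models leave the mean path free. The first consists of all laws with mixing coefficients at most $\alpha_\ell$. It is closed because a mixing coefficient is a supremum of covariances of $[0,1]$-valued continuous functions. The second consists of all $q$-dependent laws, as in the finite-window local projections of \citet[Corollary~1]{Glinnan}. In the third, $x_t$ includes an i.i.d.\ shock $W_t$ with a known law on a finite set, and its other coordinates are arbitrary date-specific functions of $W_{t-q},\dots,W_t$. This model is closed because weak limits of point masses are point masses. In each model, chosen coordinates can also be declared nonrandom.

The data reveal the average law $P_T=T^{-1}\sum_{t=1}^TS^tQ_T$. If $P_T\Rightarrow P$, call $P$ the \emph{observable limit}. It is stationary, and it always exists along subsequences (Lemma~\ref{lem:compact}).

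A \emph{representation} of a stationary law $P$ is an $S$-invariant probability measure $\pi$ on $\Q$ with $\int Q\,\pi(dQ)=P$. It describes a random environment $Q$, followed by a draw of the shocks, that together produce $P$. When $P$ has a finite $r$th moment, define
\begin{equation}\label{eq:vstar}
\Gamma_\pi(\ell)=\int\Cov_Q(x_\ell,x_0)\,\pi(dQ),\qquad
v(\pi)=\sum_{\ell\in\mathbb Z}a^\top\Gamma_\pi(\ell)a,\qquad
v^\ast(P)=\sup_\pi v(\pi),
\end{equation}
where the supremum is over representations of $P$. By \eqref{eq:dav} below, the series converges absolutely and the supremum is finite.

\subsection{Asymptotic theory}

Fix 1-Lipschitz functions $\psi_j:\R^{dj}\to[-1,1]$, $j\ge1$, such that the integrals of $\psi_j(x_1,\dots,x_j)$ determine a stationary law. An enumeration of rescaled sines and cosines of rational linear forms will do. For $u=(u_1,\dots,u_T)$, put
\[
\Psi_j(u)=\frac1T\sum_{t=0}^{T-j}\psi_j(u_{t+1},\dots,u_{t+j}),\qquad
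\delta_T(Q,u)=\sum_{j=1}^T2^{-j}\big|\Psi_j(u)-\E_Q\Psi_j(x)\big|.
\]
Let $m_r(u)=T^{-1}\sum_t\|u_t\|^r$ and $V_T(Q)=\Var_Q(T^{-1/2}\sum_{t=1}^Tx_t)$. The estimator is the largest design variance among the laws that fit the sample:
\begin{equation}\label{eq:est}
\widehat v^\ast=\sup\big\{\widehat a^\top V_T(Q)\widehat a:\ Q\in\Q,\ \ \delta_T(Q,\widehat x)<T^{-1/4},\ \ \E_Qm_r(x)<m_r(\widehat x)+1\big\},
\end{equation}
with $\sup\emptyset=0$. It is lower semicontinuous in $(\widehat x,\widehat a)$, hence measurable.

In the sample-mean case, call an estimator $\widetilde v_T(x_1,\dots,x_T)$ \emph{conservative} if
\[
Q\big(\widetilde v_T<a^\top V_T(Q)a-\eta\big)\to0
\]
for all $\eta>0$ and all $Q\in\Q$ such that $Q_T\equiv Q$ satisfies Assumption~\ref{ass:model}. No uniformity in $Q$ is required.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plug} and~\ref{ass:model} hold, and let $\eta>0$.
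\begin{enumerate}
\item $\Pr(\widehat v^\ast<v_T-\eta)\to0$ and $\widehat v^\ast=O_p(1)$.
\item If the design has observable limit $P$, then $\limsup_Tv_T\le v^\ast(P)$ and $\Pr(\widehat v^\ast>v^\ast(P)+\eta)\to0$.
\item In the sample-mean case, let $P$ be any stationary ergodic law with a finite $r$th moment and at least one representation. Then $\widehat v^\ast\to v^\ast(P)$ in $P$-probability, and every conservative estimator satisfies
\[
P\big(\widetilde v_T<v^\ast(P)-\eta\big)\to0 .
\]
\end{enumerate}
\end{theorem}

Part (iii) holds whichever representation generated the data. Thus a conservative estimator must report at least $v^\ast(P)$ even in environments whose design variance is far lower. Any other observed series that a competitor might use can be appended to $x_t$.

\subsection{When the design variance can be recovered}

Write $u_{s:t}=(u_s,\dots,u_t)$. Call the scalar path $\beta_t=a^\top\mu_t$ \emph{compressible} if for every $\eta>0$ there are an integer $n$ and a finite nonempty set $\mathcal D\subset\R^n$ with
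\begin{equation}\label{eq:compress}
\log(2|\mathcal D|)\le\eta n,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-n}\min_{c\in\mathcal D}\frac1n\|\beta_{t+1:t+n}-c\|^2\le\eta .
\end{equation}
The researcher need not know $\mathcal D$. A bounded path whose mean squared increment tends to zero is compressible, by constant vectors on a grid. This includes smooth trends with $o(T)$ breaks. Periodic paths are compressible, and so are sums of compressible paths. The last path in Table~\ref{tab} is compressible too. Each of its $n$-blocks is determined by the two numbers $\sqrt2\,t^2$ and $2\sqrt2\,t$ modulo one, so a grid of $O(n/\eta)$ blocks suffices.

For the converse, let $R$ be an invertible ergodic measure-preserving map of a standard probability space $(\mathcal U,\rho)$, whose points are environments. A \emph{design driven by $R$} is a measurable map $u\mapsto Q_u\in\Q$ with $Q_{Ru}=SQ_u$ and $\int\E_{Q_u}\|x_0\|^r\,d\rho<\infty$. The law $\pi$ of $Q_u$ is then a representation of $P=\int Q_u\,d\rho$, and $v(\pi)$ is the limiting design variance in almost every environment. Recall that $R$ has zero entropy if, for every finite-valued function $\xi$, the Shannon entropy of $(\xi(Ru),\dots,\xi(R^nu))$ is $o(n)$.

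\begin{theorem}\label{thm:entropy}
Let Assumptions~\ref{ass:plug} and~\ref{ass:model} hold.
\begin{enumerate}
\item If $(a^\top\mu_t)$ is compressible, then $\widehat v^\ast-v_T\to_p0$.
\item If $R$ has zero entropy, then $v^\ast(P)=v(\pi)$ for every design driven by $R$.
\item Suppose that $a\ne0$ and that $\Q$ contains all laws with independent dates. If $R$ has positive entropy, then some design driven by $R$ has ergodic $P$ and $v^\ast(P)>v(\pi)$. No conservative estimator is consistent for the variance of that design.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cover}
Under Assumptions~\ref{ass:plug}--\ref{ass:model}, the interval $\widehat\tau\pm z_{1-\alpha/2}\sqrt{\widehat v^\ast/T}$ has length $O_p(T^{-1/2})$ and asymptotic design coverage at least $1-\alpha$. If $(a^\top\mu_t)$ is compressible, its coverage tends to $1-\alpha$.
\end{corollary}

\section{Calculating standard errors}\label{sec:se}

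Problem \eqref{eq:est} is infinite-dimensional, and no efficient algorithm for it is claimed. Matching only second moments gives a finite convex program.

\subsection{The spectral bound}

Consider sequences of real $d\times d$ matrices with $\Gamma(-\ell)=\Gamma(\ell)^\top$. Define
\[
\T_L(\Gamma)=[\Gamma(i-j)]_{i,j=1}^L,\qquad
\Omega_L(\Gamma)=\sum_{|\ell|<L}\Big(1-\frac{|\ell|}L\Big)\Gamma(\ell),\qquad
f_\Gamma(\lambda)=\sum_\ell\Gamma(\ell)e^{-i\ell\lambda},
\]
the last for absolutely summable $\Gamma$. Write $\Gamma\succeq0$ if $\T_L(\Gamma)\succeq0$ for all $L$. By Herglotz's theorem, this holds exactly when $\Gamma$ is the Fourier transform of a positive semidefinite matrix measure, its spectral measure. Spectral densities are taken with respect to $d\lambda/2\pi$.

For a sample padded with zeros, let $\Gamma[u](\ell)=T^{-1}\sum_tu_tu_{t-\ell}^\top$. Put $\widehat\Gamma=\Gamma[\widehat x]$ and $\Gamma_{e,T}=\E\Gamma[e]$. Then
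\begin{equation}\label{eq:decomp}
\E\Gamma[x]=\Gamma_{e,T}+\Gamma[\mu],\qquad \Gamma_{e,T}\succeq0,\qquad\Gamma[\mu]\succeq0 .
\end{equation}
This is Glinnan's decomposition before it is summed over lags.

The researcher specifies correlation bounds $b_{ij}(\ell)\in[0,1]$ for $\ell\ge0$, with $b_{ii}(0)\in\{0,1\}$. Let $\mathcal C_b$ be the set of absolutely summable $\Gamma\succeq0$ with
\begin{equation}\label{eq:b}
|\Gamma_{ij}(\ell)|\le b_{ij}(\ell)\sqrt{\Gamma_{ii}(0)\Gamma_{jj}(0)}\qquad\text{for all }i,j\text{ and }\ell\ge0 .
\end{equation}
The choice $b\equiv1$ imposes nothing. Setting $b_{ii}(0)=0$ declares coordinate $i$ \emph{fixed} by the design. Call $b$ \emph{summable} if $\sum_{i,j,\ell}b_{ij}(\ell)<\infty$.

The choice $b_{ij}(\ell)=\1\{\ell\le q\}$ is valid if $x_t$ depends only on shocks up to date $t+q$ and has a nonrandom mean given the shocks before date $t$. By Remark~1 of \citet{Glinnan}, this applies to the shock row of a horizon-$q$ local projection when the effects and shock variances are fixed by the design.

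For $\Gamma_x\succeq0$, define
\[
v^\sharp(\Gamma_x)=\sup\big\{a^\top f_\Gamma(0)a:\ \Gamma\in\mathcal C_b,\ \ \Gamma_x-\Gamma\succeq0\big\}.
\]

\begin{proposition}\label{prop:spectral}
Let $\phi$ be the density of the absolutely continuous part of the spectral measure of $\Gamma_x$. The constraint $\Gamma_x-\Gamma\succeq0$ is equivalent to $f_\Gamma\preceq\phi$ almost everywhere. Moreover:
\begin{enumerate}
\item Let $\Gamma_x=\Gamma_e+\Gamma_\mu$ with $\Gamma_e\in\mathcal C_b$ and $\Gamma_\mu\succeq0$, and put $v=a^\top f_{\Gamma_e}(0)a$. Then $v^\sharp\ge v$, with equality if the spectral measure of $\Gamma_\mu$ is singular. If $d=a=1$ and $b(\ell)=\1\{\ell=0\}$, then $v^\sharp=\operatorname{ess\,inf}\phi$.
\item If $c$ is supported on the fixed coordinates, then $v^\sharp\le\sum_\ell(a-c)^\top\Gamma_x(\ell)(a-c)$ whenever this series converges absolutely. If $b\equiv1$ and $\Gamma_x$ is absolutely summable, then $v^\sharp=a^\top f_{\Gamma_x}(0)a$.
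\item Let $P$ be as in \eqref{eq:vstar} and $\Gamma_x(\ell)=\int x_\ell x_0^\top dP$. Suppose that every $Q\in\Q$ with finite second moments obeys
\[
|\Cov_Q(x_{t,i},x_{t-\ell,j})|\le b_{ij}(\ell)\big[\Var_Q(x_{t,i})\Var_Q(x_{t-\ell,j})\big]^{1/2}.
\]
Then $v^\ast(P)\le v^\sharp$. Equality holds if $\Q$ consists of all $q$-dependent laws, $b_{ij}(\ell)=\1\{\ell\le q\}$, and $P$ is centered Gaussian.
\end{enumerate}
\end{proposition}

In part (ii), $c=0$ gives the HAC limit $v^+$. Minimizing over $c$ gives the projection-adjusted limit of \citet[Proposition~2]{Glinnan} for fixed covariates. Parts (ii) and (iii), with Theorem~\ref{thm:main}(ii), thus give the chain in the introduction.

\subsection{The semidefinite program}

For a bandwidth $L=L_T$ and a tolerance $\epsilon_T\ge0$, let
\begin{equation}\label{eq:sdp}
\widehat v^\sharp=\max\big\{\widehat a^\top\Omega_L(\Gamma)\widehat a:\ \ 0\preceq\T_L(\Gamma)\preceq\T_L(\widehat\Gamma)+\epsilon_TI,\ \ \text{\eqref{eq:b} holds for }\ell<L\big\}.
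\end{equation}
The variables are $\Gamma(0),\dots,\Gamma(L-1)$. The feasible set is compact and contains zero, and each constraint in \eqref{eq:b} is a $2\times2$ linear matrix inequality. With $b\equiv1$ and $\epsilon_T=0$, the value is the Newey--West estimator $\widehat a^\top\Omega_L(\widehat\Gamma)\widehat a$. In the example of Section~\ref{sec:motivation}, it is $\epsilon_T$ plus the smallest eigenvalue of $\T_L(\widehat\Gamma)$.

\begin{assumption}\label{ass:second}
\leavevmode
\begin{enumerate}
\item $\Gamma_{e,T}\in\mathcal C_b$, $\Gamma_{e,T}(\ell)\to\Gamma_e(\ell)$ for each $\ell$, and $\sum_\ell\sup_T\|\Gamma_{e,T}(\ell)\|<\infty$.
\item $\max_{0\le\ell<L}\E\|\Gamma[x](\ell)-\E\Gamma[x](\ell)\|^2=O(T^{-1})$.
\item $L\to\infty$, $L/\sqrt T\to0$ and $\epsilon_T\to0$. Either $L/\sqrt T=o(\epsilon_T)$, or $f_{\Gamma_e}(\lambda)\succ0$ for every $\lambda$.
\end{enumerate}
\end{assumption}

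Apart from the bound $b$, parts (i) and (ii) follow from the primitive conditions in Appendix~A.2 of \citet{Glinnan}, applied to $x_t$. They imply $v_T\to v=a^\top f_{\Gamma_e}(0)a$. The second option in (iii) permits $\epsilon_T=0$.

\begin{theorem}\label{thm:sdp}
Let Assumptions~\ref{ass:plug} and~\ref{ass:second} hold, and let $\eta>0$.
\begin{enumerate}
\item In every sample, $\widehat v^\sharp\le\widehat a^\top\Omega_L(\widehat\Gamma)\widehat a+\epsilon_T\|\widehat a\|^2$.
\item $\Pr(\widehat v^\sharp<v-\eta)\to0$. Under Assumption~\ref{ass:clt}, the interval $\widehat\tau\pm z_{1-\alpha/2}\sqrt{\widehat v^\sharp/T}$ has asymptotic design coverage at least $1-\alpha$.
\item If $b$ is summable, then $\widehat v^\sharp=O_p(1)$. If also $\E\Gamma[x](\ell)\to\Gamma_x(\ell)$ for each $\ell$, then $\Pr(\widehat v^\sharp>v^\sharp(\Gamma_x)+\eta)\to0$.
\end{enumerate}
\end{theorem}

Covariates that respond to past shocks may enter $x_t$ as coordinates that are not fixed. Validity then requires no orthogonality between them and the innovations.

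For summable $b$, the estimator is consistent for $v$ if some nonzero finite filter annihilates the mean path in mean square, as happens with breaks, smooth trends and seasonals. Indeed, the spectral measure of any subsequential limit of $\Gamma[\mu]$ is then carried by the finitely many zeros of the filter, and Proposition~\ref{prop:spectral}(i) applies.

\begin{remark}\label{rem:quad}
Let $d=a=1$ and $b(\ell)=\1\{\ell=0\}$. Suppose that $x^\top M_Tx$, with $M_T$ nonrandom, has expectation at least $v_T$ under every design with independent dates. Standard white noise shows that $\operatorname{tr}M_T\ge1$. Now consider the spectral densities $\phi_\pm=1+c(1\pm\cos\lambda)$ with $c>0$. Their covariance matrices average to $(1+c)I$, so the form has expectation at least $1+c$ under one of them. Yet $v^\sharp=1$ under both.
\end{remark}

\section{Shortest confidence sets}\label{sec:length}

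For Gaussian data, optimality extends from variance estimators to arbitrary confidence sets. Work in the sample-mean case. Call sets $C_T(x_1,\dots,x_T)\subset\R$ with measurable graphs \emph{valid} if $\liminf_T\Pr(\tau_T\in C_T)\ge1-\alpha$ under every design of the following kind. The mean path satisfies $\sup_TT^{-1}\sum_t\|\mu_t\|^2<\infty$, and $(e_t)$ is stationary Gaussian with autocovariance $\Gamma\in\mathcal C_b$ and $a^\top f_\Gamma(0)a>0$.

Let $(\xi_t)$ be centered stationary Gaussian with autocovariance $\Gamma_x$. Write $\E_\sigma$ for expectation when $x_t=\xi_t+\zeta/\sqrt T$, with $\zeta\sim\mathcal N(0,\sigma^2I_d)$ independent of $\xi$. Averaging over this local shift rules out procedures tuned to one value of the mean. Let $|C_T|$ denote Lebesgue measure.

\begin{theorem}\label{thm:length}
Suppose that $\phi\succeq c_0I$ almost everywhere for some $c_0>0$. For any $b$, all valid confidence sets satisfy
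\[
\liminf_{\sigma\to\infty}\ \liminf_{T\to\infty}\ \sqrt T\,\E_\sigma|C_T|\ \ge\ 2z_{1-\alpha/2}\sqrt{v^\sharp(\Gamma_x)} .
\]
The interval of Theorem~\ref{thm:sdp}, with $L\to\infty$, $\epsilon_T\to0$ and $L/\sqrt T=o(\epsilon_T)$, is valid. If $b$ is summable and $\xi$ is ergodic, it satisfies $\limsup_T\sqrt T\,\E_\sigma|C_T|\le2z_{1-\alpha/2}\sqrt{v^\sharp(\Gamma_x)}$ for every $\sigma$.
\end{theorem}

The case $b\equiv1$ shows why knowledge of dependence is needed. If $\Gamma_x$ is absolutely summable, the lower bound is the limiting length of the HAC interval. If $d=a=1$ and $\phi(\lambda)\to\infty$ as $\lambda\to0$, then tent-shaped densities of any height fit under $\phi$, so $v^\sharp=\infty$. A summable $b$ makes $v^\sharp$ finite for every $\Gamma_x$.

\section{Conclusion}

The HAC limit is the best conservative variance when nothing is known about the dependence created by the shocks. With a bound on that dependence, the best limit is $v^\ast$, and it equals the design variance in every zero-entropy environment. The spectral bound $v^\sharp$ is computable and is optimal for Gaussian data. These results are first-order. The lower bounds concern the sample-mean case, and a particular GMM model may carry further restrictions. Rates of convergence, finite-sample tuning and a practical algorithm for $v^\ast$ remain open.

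\begin{thebibliography}{99}
\bibitem[Aronow et al.(2014)]{AGL} Aronow, P.~M., D.~P. Green and D.~K.~K. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42, 850--871.
\bibitem[Chan(2022)]{Chan} Chan, K.~W. (2022). Optimal difference-based variance estimators in time series: A general framework. \emph{Annals of Statistics} 50, 1376--1400.
\bibitem[Ding et al.(2026)]{DLZZ} Ding, P., L. Lei, Z. Zhang and W. Zhou (2026). Two routes to validity: Nonstandard standard errors are more robust than we think. arXiv:2612.17969.
\bibitem[Donoho(1988)]{Donoho} Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.
\bibitem[Furstenberg(1967)]{Furstenberg} Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Mathematical Systems Theory} 1, 1--49.
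\bibitem[Gallant and White(1988)]{GW} Gallant, A.~R. and H. White (1988). \emph{A Unified Theory of Estimation and Inference for Nonlinear Dynamic Models}. Blackwell.
\bibitem[Georgiou(2007)]{Georgiou} Georgiou, T.~T. (2007). The Carath\'eodory--Fej\'er--Pisarenko decomposition and its multivariable counterpart. \emph{IEEE Transactions on Automatic Control} 52, 212--228.
\bibitem[Glinnan(2026)]{Glinnan} Glinnan, T. (2026). Design-based inference for time-series GMM. arXiv:2606.31685.
\bibitem[Gordin(1969)]{Gordin} Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10, 1174--1176.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Harshaw et al.(2026)]{HMS} Harshaw, C., J. Middleton and F. S\"avje (2026). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
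\bibitem[Hillmer and Tiao(1982)]{HT} Hillmer, S.~C. and G.~C. Tiao (1982). An ARIMA-model-based approach to seasonal adjustment. \emph{Journal of the American Statistical Association} 77, 63--70.
\bibitem[Lin and Ding(2025)]{LinDing} Lin, Z. and P. Ding (2025). Unifying regression-based and design-based causal inference in time-series experiments. arXiv:2510.22864.
\bibitem[Newey and West(1987)]{NW} Newey, W.~K. and K.~D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} 55, 703--708.
\bibitem[Neyman(1923)]{Neyman} Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} 5 (1990), 465--472.
\bibitem[Pisarenko(1973)]{Pisarenko} Pisarenko, V.~F. (1973). The retrieval of harmonics from a covariance function. \emph{Geophysical Journal of the Royal Astronomical Society} 33, 347--366.
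\bibitem[Sinai(1964)]{Sinai} Sinai, Ya.~G. (1964). On a weak isomorphism of transformations with invariant measure. \emph{Matematicheskii Sbornik} 63, 23--42.
\bibitem[Yap(2026)]{Yap} Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminary results}

Matrix norms are operator norms. For $w=(w_1,\dots,w_L)$ with $w_j\in\R^d$, expanding the square gives
\begin{equation}\label{eq:gram}
w^\top\T_L(\Gamma[u])w=\frac1T\sum_{t\in\mathbb Z}\Big(\sum_jw_j^\top u_{t+j}\Big)^2 .
\end{equation}
Together with $\E e_t=0$, this proves \eqref{eq:decomp}. If $w_j=c/\sqrt L$ for all $j$, then $w^\top\T_L(\Gamma)w=c^\top\Omega_L(\Gamma)c$ for any $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Here $\T_L(\Gamma_{e,T})=v_TI$. Apply \eqref{eq:decomp} and \eqref{eq:gram}.
\end{proof}

If $U$ and $V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\Cov(U,V)|$ is at most $4\alpha\|U\|_\infty\|V\|_\infty$ and at most $8\alpha^{1-2/r}\|U\|_r\|V\|_r$ \citep[Theorem~A.5 and Corollary~A.2]{HH}. Let $Q\in\Q$ have $\E_Qm_r(x)\le K$, and let $\pi$ represent a law with $\int\|x_0\|^rdP\le K$. The Cauchy--Schwarz and Jensen inequalities then give, for $\ell\ge0$,
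\begin{equation}\label{eq:dav}
\frac1T\sum_{t=\ell+1}^T\|\Cov_Q(x_t,x_{t-\ell})\|\le8\alpha_\ell^{1-2/r}K^{2/r},\qquad
\int\|\Cov_{Q'}(x_\ell,x_0)\|\,\pi(dQ')\le8\alpha_\ell^{1-2/r}K^{2/r}.
\end{equation}
In particular, $\|V_T(Q)\|\le CK^{2/r}$, where $C$ depends only on $r$ and $(\alpha_\ell)$.

\begin{lemma}\label{lem:compact}
Let $Q_T'\in\Q$ satisfy $\E_{Q_T'}m_r(x)\le K$, and put $\pi_T=T^{-1}\sum_{t=1}^T\delta_{S^tQ_T'}$. Then $(\pi_T)$ is tight. If $\pi_T\Rightarrow\pi$ along a subsequence, then $\pi$ represents a stationary law $P$ with $\int\|x_0\|^rdP\le K$. Along that subsequence,
\[
\frac1T\sum_{t=1}^TS^tQ_T'\Rightarrow P,\qquad
\frac1T\sum_{t=\ell+1}^T\Cov_{Q_T'}(x_t,x_{t-\ell})\to\Gamma_\pi(\ell),\qquad
a^\top V_T(Q_T')a\to v(\pi),
\]
and $\E_{Q_T'}\Psi_j(x)\to\int\psi_j\,dP$ for every $j$.
\end{lemma}

\begin{proof}
Let $P_T'=\int Q\,\pi_T(dQ)$. For each date $i$, we have $P_T'(\|x_i\|>M)\le KM^{-r}+|i|/T$. So every coordinate is tight, and hence $(P_T')$ is tight.

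Given $\eta>0$, choose compact sets $F_k$ with $P_T'(F_k^c)\le\eta4^{-k}$ for all $T$ and all $k\ge1$. By Prokhorov's theorem, the set $\{Q:Q(F_k^c)\le2^{-k}\text{ for all }k\}$ is compact. By Markov's inequality, it has $\pi_T$-mass at least $1-\eta$. Thus $(\pi_T)$ is tight.

A limit $\pi$ is carried by the closed set $\Q$. It is invariant because $S$ is continuous and moves $\pi_T$ by at most $2/T$ in total variation. Since $Q\mapsto\E_Q\psi$ is bounded and continuous for bounded continuous $\psi$, we get $P_T'\Rightarrow P=\int Q\,d\pi$. The moment bound follows from the portmanteau theorem. Also, $\E_{Q_T'}\Psi_j(x)$ differs from $\int\psi_j\,dP_T'$ by $O(j/T)$.

Next, clip each coordinate of $x_t$ at $\pm M$. The lag-$\ell$ covariance of the clipped variables is a bounded continuous function of $Q$. Its average over $t$ therefore converges to its $\pi$-integral. The clipping error has squared norm at most $M^{2-r}\|x_t\|^r$. By Cauchy--Schwarz, clipping changes both the average covariance and $\Gamma_\pi(\ell)$ by at most $2K^{1/r}(KM^{2-r})^{1/2}$. Letting $M\to\infty$ gives the second limit. The third follows from \eqref{eq:dav} by dominated convergence over lags.
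\end{proof}

The next lemma uses the martingale decomposition of \citet{Gordin}. From here on, $y_t=a^\top x_t$.

\begin{lemma}\label{lem:max}
Let $Q\in\Q$ have finite $r$th moments, and put $\varepsilon=y_{1:n}-\E_Qy_{1:n}$. Let $w_1,\dots,w_N\in\R^n$ be nonrandom vectors of norm at most one. There is an absolute constant $C$ such that, for all $M>0$ and all integers $k\ge1$,
\[
\frac1n\E_Q\max_{i\le N}(w_i^\top\varepsilon)^2\le
C\Big(k^2M^2\frac{\log(2N)}n+M^2\alpha_k+\frac{M^{2-r}}n\sum_{t=1}^n\E_Q|y_t|^r\Big).
\]
\end{lemma}

\begin{proof}
Let $y_t'$ be $y_t$ clipped at $\pm M$, and let $\E_s$ denote $Q$-expectation given $(x_t)_{t\le s}$. Write
\[
\varepsilon_t=\sum_{j=0}^{k-1}D_{j,t}+U_t+U_t',
\]
where $D_{j,t}=\E_{t-j}y_t'-\E_{t-j-1}y_t'$, $U_t=\E_{t-k}y_t'-\E_Qy_t'$, and $U_t'$ is $y_t-y_t'$ minus its mean.

For fixed $j$, the $D_{j,t}$ are martingale differences in $t$, bounded by $2M$. Azuma's inequality gives $Q(|w_i^\top D_j|>s)\le2\exp(-s^2/8M^2)$. A union bound and integration yield
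\[
\E_Q\max_i(w_i^\top D_j)^2\le8M^2(1+\log(2N)).
\]
The sum over $j$ contributes at most $k^2$ times this amount.

For the other terms, $\E_QU_t^2=\Cov_Q(U_t,y_t')\le8M^2\alpha_k$ and $\E_Q(U_t')^2\le M^{2-r}\E_Q|y_t|^r$. Finally, use $(w_i^\top U)^2\le\|U\|^2$ and $(w_i^\top U')^2\le\|U'\|^2$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (i)]
We show that $Q_T$ is feasible in \eqref{eq:est} with probability tending to one. The covariance inequality for bounded variables gives
\[
\Var(\Psi_j(x))\le T^{-1}\Big(2j+8\sum_\ell\alpha_\ell\Big).
\]
The Lipschitz property gives $|\Psi_j(\widehat x)-\Psi_j(x)|\le jT^{-1/2}(\sum_t\|\widehat x_t-x_t\|^2)^{1/2}$. Summing with weights $2^{-j}$ shows that $\delta_T(Q_T,\widehat x)=O_p(T^{-1/2})$.

Let $\chi(u)=\min(\|u\|,M)^r$. By Assumption~\ref{ass:model}(iii), $M$ can be fixed so that $T^{-1}\sum_t\E\chi(x_t)\ge\E m_r(x)-1/2$ for all large $T$. Since $\chi$ is bounded and Lipschitz, the two estimates above apply to it. Therefore
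\[
m_r(\widehat x)\ge T^{-1}\sum_t\chi(\widehat x_t)\ge\E m_r(x)-\tfrac12-o_p(1).
\]
Both constraints thus hold with probability tending to one. On that event, $\widehat v^\ast\ge\widehat a^\top V_T(Q_T)\widehat a$, which is $v_T+o_p(1)$ because $V_T(Q_T)$ is bounded.

Finally,
\[
m_r(\widehat x)\le2^{r-1}\Big[m_r(x)+T^{-1}\Big(\sum_t\|\widehat x_t-x_t\|^2\Big)^{r/2}\Big]=O_p(1),
\]
and \eqref{eq:dav} gives $\widehat v^\ast\le C\|\widehat a\|^2(m_r(\widehat x)+1)^{2/r}=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (ii)]
We use only that $P$ is stationary and that $\E\Psi_j(x)\to\int\psi_j\,dP$ for each $j$. For $K\ge\sup_T\E m_r(x)$, define the nonrandom set
\[
\mathcal B_T=\Big\{Q\in\Q:\ \E_Qm_r(x)\le K,\ \ \sum_{j\le T}2^{-j}|\E_Q\Psi_j(x)-\E_{Q_T}\Psi_j(x)|\le2T^{-1/4}\Big\}.
\]
It contains $Q_T$. Any sequence $Q_T'\in\mathcal B_T$ has $\E_{Q_T'}\Psi_j(x)\to\int\psi_j\,dP$. The $\psi_j$ determine stationary laws, so every subsequential limit in Lemma~\ref{lem:compact} is a representation of $P$. Taking $Q_T'$ to be near-maximizers gives
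\[
\limsup_T\sup_{Q\in\mathcal B_T}a^\top V_T(Q)a\le v^\ast(P).
\]
This proves the claim about $v_T$. Since $V_T$ is uniformly bounded on $\mathcal B_T$, replacing $a$ by $\widehat a$ changes the supremum by $o_p(1)$.

Suppose that $\delta_T(Q_T,\widehat x)<T^{-1/4}$ and $m_r(\widehat x)+1\le K$. By the triangle inequality, every feasible $Q$ in \eqref{eq:est} then lies in $\mathcal B_T$. Hence
\[
\limsup_T\Pr(\widehat v^\ast>v^\ast(P)+\eta)\le\limsup_T\Pr(m_r(\widehat x)+1>K).
\]
The right side tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (iii)]
Let $\pi$ be any representation of $P$, and let $\mathcal I$ be the invariant $\sigma$-field of $(\Q,\pi,S)$. Apply Birkhoff's theorem to the integrable functions
\[
k_M(Q)=\E_Q\|x_0\|^r\1\{\|x_0\|>M\},\qquad M=0,1,2,\dots
\]
The limits $\E_\pi[k_M\mid\mathcal I]$ are finite and decrease to zero almost surely. So the constant sequence $Q_T\equiv Q$ satisfies Assumption~\ref{ass:model} for $\pi$-almost every $Q$.

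Apply Birkhoff's theorem also to $Q\mapsto\Cov_Q(y_\ell,y_0)$ for each $\ell$. The first bound in \eqref{eq:dav} allows the limits to be summed over $\ell$. Thus $a^\top V_T(Q)a$ converges almost surely to an invariant function $v_\infty(Q)$. The second bound in \eqref{eq:dav} gives $\int v_\infty\,d\pi=v(\pi)$.

The invariant set $F=\{Q:v_\infty(Q)\ge v(\pi)\}$ therefore has positive mass. The mixture $\int Q\,\pi(dQ\mid F)$ is stationary and absolutely continuous with respect to $P$. Since $P$ is ergodic, this mixture equals $P$. For a conservative estimator, dominated convergence now gives
\[
P\big(\widetilde v_T<v(\pi)-\eta/2\big)=\int Q\big(\widetilde v_T<v(\pi)-\eta/2\big)\,\pi(dQ\mid F)\to0 .
\]
Choosing $\pi$ with $v(\pi)>v^\ast(P)-\eta/2$ proves the lower bound. By part (i), it applies to $\widehat v^\ast$.

For the upper bound, ergodicity gives $\Psi_j(x)\to\int\psi_j\,dP$ for all $j$, $P$-almost surely. The same then holds $Q$-almost surely, and so in $Q$-mean, for $\pi$-almost every $Q$. The proof of part (ii) gives $Q(\widehat v^\ast>v^\ast(P)+\eta)\to0$ for these $Q$. Integrate over $\pi$.
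\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}, part (i)]
Apply Lemma~\ref{lem:compact} to $Q_T$. Every subsequence has a further subsequence along which $\pi_T\Rightarrow\pi_0$, $P_T\Rightarrow P$ and $v_T\to v(\pi_0)$. Parts (i) and (ii) of Theorem~\ref{thm:main} hold along it. It thus suffices to prove
\begin{equation}\label{eq:goal}
v(\pi)\le v(\pi_0)\qquad\text{for every representation $\pi$ of $P$.}
\end{equation}

Fix $L$ and write $v_L(\pi)=a^\top\Omega_L(\Gamma_\pi)a$. Given $\eta$, take $n$ and $\mathcal D$ from \eqref{eq:compress}. Since $n\ge\eta^{-1}\log2$, we have $n\ge L$ for small $\eta$. Define $B:\R^n\to\R^{n-L+1}$ by $(Bu)_i=L^{-1/2}\sum_{j=0}^{L-1}u_{i+j}$, so that $\|B\|\le\sqrt L$. Put
\[
\Lambda(u)=\min_{c\in\mathcal D}\frac1n\|B(u-c)\|^2 .
\]
We bound $\E_P\Lambda(y_{1:n})$ from above using the true design, and from below using $\pi$.

\emph{Upper bound.} Let $\varepsilon_t=a^\top e_t$. By the triangle inequality,
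\[
\Lambda(y_{t+1:t+n})^{1/2}\le n^{-1/2}\|B\varepsilon_{t+1:t+n}\|+(L/n)^{1/2}\min_{c\in\mathcal D}\|\beta_{t+1:t+n}-c\| .
\]
Each block of $L$ consecutive dates lies in at most $n$ windows of length $n$. So \eqref{eq:gram} and Lemma~\ref{lem:compact} give
\[
\frac1T\sum_{t=0}^{T-n}\frac1n\E\|B\varepsilon_{t+1:t+n}\|^2\le a^\top\Omega_L(\Gamma_{e,T})a\to v_L(\pi_0).
\]
The function $\Lambda$ is continuous and nonnegative. The portmanteau theorem, Minkowski's inequality and \eqref{eq:compress} therefore yield
\begin{equation}\label{eq:up}
\E_P\Lambda(y_{1:n})\le\big(\sqrt{v_L(\pi_0)}+\sqrt{L\eta}\big)^2 .
\end{equation}

\emph{Lower bound.} Fix $Q\in\Q$ with finite $r$th moments, and now let $\varepsilon=y_{1:n}-\E_Qy_{1:n}$. For $c\in\mathcal D$, write $B(\E_Qy_{1:n}-c)=s_cu_c$ with a scalar $s_c$ and a unit vector $u_c$. Both are nonrandom given $Q$. Minimizing over the scalar gives
\[
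\|B(y_{1:n}-c)\|^2=\|B\varepsilon+s_cu_c\|^2\ge\|B\varepsilon\|^2-(u_c^\top B\varepsilon)^2 .
\]
Apply Lemma~\ref{lem:max} to the vectors $B^\top u_c/\sqrt L$ and integrate over $\pi$. By invariance, $\int\E_Q\|B\varepsilon\|^2d\pi=(n-L+1)v_L(\pi)$. Hence, for all $M$ and $k$,
\begin{equation}\label{eq:low}
\E_P\Lambda(y_{1:n})\ge\Big(1-\frac Ln\Big)v_L(\pi)-CL\big(k^2M^2\eta+M^2\alpha_k+M^{2-r}\E_P|y_0|^r\big).
\end{equation}

Combine \eqref{eq:up} and \eqref{eq:low}. Let $\eta\to0$, which forces $n\to\infty$. Then let $k\to\infty$, and then $M\to\infty$. This gives $v_L(\pi)\le v_L(\pi_0)$. Letting $L\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}, parts (ii) and (iii)]
Put $\beta(u)=\E_{Q_u}y_0$, so that the scalar mean path in environment $u$ is $\beta(R^tu)$. Given $\eta$, choose a finite-valued $\xi$ with $\int(\beta-\xi)^2d\rho\le\eta/4$. Let $H_n=o(n)$ be the entropy of the word $(\xi(Ru),\dots,\xi(R^nu))$, and let $\mathcal D_n$ be the set of words of probability at least $e^{-\eta n/2}$.

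Then $\log(2|\mathcal D_n|)\le\eta n$ for large $n$. By Markov's inequality applied to minus the log-probability, the word lies outside $\mathcal D_n$ with probability at most $2H_n/(\eta n)$. Consequently, for large $n$,
\[
\int\min_{c\in\mathcal D_n}\frac1n\sum_{t=1}^n\big(\beta(R^tu)-c_t\big)^2\,d\rho\le\frac\eta2+8\|\xi\|_\infty^2\frac{2H_n}{\eta n}<\eta .
\]
Apply Birkhoff's theorem with $\eta=1,\frac12,\frac13,\dots$. The mean path is compressible for almost every $u$. For almost every $u$, that theorem also gives $\sup_T\E_{Q_u}m_r(x)<\infty$ and $T^{-1}\sum_t\delta_{S^tQ_u}\Rightarrow\pi$. The proof of \eqref{eq:goal} for one such $u$, with $\pi_0=\pi$, gives part (ii).

For part (iii), we use the factor theorem of \citet{Sinai}: an ergodic system of positive entropy has, as a factor, every finite-state Bernoulli shift of no greater entropy. So there is $\xi:\mathcal U\to\{0,1\}$ such that the $\xi(R^tu)$ are i.i.d.\ Bernoulli$(p)$ for some $p\in(0,1)$. Let $Q_u$ make the $x_t$ independent $\mathcal N(\xi(R^tu)a,I_d)$. Then $v(\pi)=\|a\|^2$.

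The law $P$ is i.i.d., so it is ergodic and belongs to $\Q$. The point mass $\delta_P$ is thus a representation of $P$, with $v(\delta_P)=\|a\|^2+p(1-p)\|a\|^4>v(\pi)$. Theorem~\ref{thm:main}(iii) gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
By Theorem~\ref{thm:main}(i), the length is $O_p(T^{-1/2})$, and the limit inferior of the coverage is at least $2\Phi(z_{1-\alpha/2}\sqrt{1-\eta/v})-1$ for each $\eta\in(0,v)$. Let $\eta\to0$. For a compressible path, use Theorem~\ref{thm:entropy}(i) and Slutsky's theorem.
\end{proof}

\subsection{Standard errors}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
The sequence $\Gamma_x-\Gamma$ is the Fourier transform of a measure with density $\phi-f_\Gamma$ and with the same singular part as the spectral measure of $\Gamma_x$. That singular part is positive semidefinite, so the stated equivalence follows.

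(i) The sequence $\Gamma_e$ is feasible, so $v^\sharp\ge v$. If the spectral measure of $\Gamma_\mu$ is singular, then $\phi=f_{\Gamma_e}$. The inequality $f_\Gamma\preceq f_{\Gamma_e}$ then extends to $\lambda=0$ by continuity. In the scalar case with $b(\ell)=\1\{\ell=0\}$, the densities $f_\Gamma$ are the nonnegative constants.

(ii) A feasible $\Gamma$ vanishes in the rows and columns of the fixed coordinates. Hence
\[
a^\top\Omega_L(\Gamma)a=(a-c)^\top\Omega_L(\Gamma)(a-c)\le(a-c)^\top\Omega_L(\Gamma_x)(a-c).
\]
Let $L\to\infty$. If $b\equiv1$ and $\Gamma_x$ is absolutely summable, then $\Gamma_x$ itself is feasible.

(iii) Let $\pi$ represent $P$, and let $X$ stack $x_1,\dots,x_L$. Then
\[
\T_L(\Gamma_\pi)=\int\Var_Q(X)\,d\pi\succeq0,\qquad
\T_L(\Gamma_x-\Gamma_\pi)=\int(\E_QX)(\E_QX)^\top d\pi\succeq0 .
\]
The sequence $\Gamma_\pi$ is absolutely summable by \eqref{eq:dav}, and it satisfies \eqref{eq:b} by Cauchy--Schwarz and invariance. So $v(\pi)\le v^\sharp$.

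In the Gaussian case, take any feasible $\Gamma$. Let $e$ and $\nu$ be independent centered stationary Gaussian processes with autocovariances $\Gamma$ and $\Gamma_x-\Gamma$. The conditional law of $\nu+e$ given $\nu$ is $q$-dependent. The distribution of this conditional law is a representation $\pi$ of $P$ with $v(\pi)=a^\top f_\Gamma(0)a$.
\end{proof}

\begin{lemma}\label{lem:usc}
Let $b$ be summable. There is a constant $C_b$ with $\widehat v^\sharp\le C_b\|\widehat a\|^2(\|\widehat\Gamma(0)\|+\epsilon_T)$. Along any sequence of samples with $L\to\infty$, $\epsilon_T\to0$, $\widehat a\to a$ and $\widehat\Gamma(\ell)\to\Gamma_x(\ell)$ for each $\ell$, we have $\limsup\widehat v^\sharp\le v^\sharp(\Gamma_x)$.
\end{lemma}

\begin{proof}
Let $\Gamma_T$ be a maximizer in \eqref{eq:sdp}. Since $\Gamma_T(0)\preceq\widehat\Gamma(0)+\epsilon_TI$, constraint \eqref{eq:b} gives
\[
|\Gamma_{T,ij}(\ell)|\le b_{ij}(\ell)\big(\|\widehat\Gamma(0)\|+\epsilon_T\big).
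\]
This proves the first claim. For the second, take a subsequence attaining the limit superior, and a further one along which $\Gamma_T(\ell)\to\Gamma(\ell)$ for each $\ell$. The constraints pass to the limit in each leading block of fixed size. So $\Gamma\in\mathcal C_b$ and $\Gamma_x-\Gamma\succeq0$. By dominated convergence, the objective tends to $a^\top f_\Gamma(0)a\le v^\sharp(\Gamma_x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
For part (i), evaluate the upper constraint in \eqref{eq:sdp} at the vector with blocks $\widehat a/\sqrt L$.

For part (ii), Assumption~\ref{ass:plug} and Cauchy--Schwarz give $\sup_\ell\|\widehat\Gamma(\ell)-\Gamma[x](\ell)\|=O_p(T^{-1/2})$. Also, $\|\T_L(\Gamma)\|\le\sum_{|\ell|<L}\|\Gamma(\ell)\|$ for any $\Gamma$. With Assumption~\ref{ass:second}(ii), it follows that
\[
\Delta_T:=\|\T_L(\widehat\Gamma-\E\Gamma[x])\|=O_p(L/\sqrt T).
\]
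By \eqref{eq:decomp}, $\T_L(\Gamma_{e,T})\preceq\T_L(\widehat\Gamma)+\Delta_TI$.

If $L/\sqrt T=o(\epsilon_T)$, then $\Gamma_{e,T}$ is feasible with probability tending to one. Otherwise $f_{\Gamma_e}\succ0$ everywhere. Since $f_{\Gamma_{e,T}}\to f_{\Gamma_e}$ uniformly, there is $c>0$ with $\T_L(\Gamma_{e,T})\succeq cI$ for large $T$. Then $(1-\Delta_T/c)\Gamma_{e,T}$ is feasible whenever $\Delta_T\le c$. In both cases the objective at this feasible point tends to $v$ in probability, by Assumption~\ref{ass:second}(i). Coverage follows as in Corollary~\ref{cor:cover}.

For part (iii), the bound in Lemma~\ref{lem:usc} is $O_p(1)$. Under the additional hypothesis, $\widehat\Gamma(\ell)\to_p\Gamma_x(\ell)$ for each $\ell$. Every subsequence has a further one along which these limits and $\widehat a\to a$ hold almost surely. Apply Lemma~\ref{lem:usc} along it.
\end{proof}

\subsection{Confidence sets}

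\begin{proof}[Proof of Theorem~\ref{thm:length}]
\emph{Lower bound.} Assume $v^\sharp>0$, and fix a feasible $\Gamma$ with $a^\top f_\Gamma(0)a>0$. Let $J$ be the set of coordinates that are not fixed, and let $\Pi$ be the diagonal projection on $J$. For $\kappa\in(0,1)$, put
\[
\Gamma^\kappa(\ell)=(1-\kappa)\Gamma(\ell)+\kappa c_0\Pi\,\1\{\ell=0\}.
\]
Then $\Gamma^\kappa\in\mathcal C_b$ and $f_{\Gamma^\kappa}\preceq\phi$ almost everywhere. The $J\times J$ block $f$ of $f_{\Gamma^\kappa}$ is continuous and positive definite.

Write $\xi=\nu+e$ in law, with independent centered Gaussian processes whose autocovariances are $\Gamma_x-\Gamma^\kappa$ and $\Gamma^\kappa$. Given $(\nu,\zeta)$, the data follow a design with mean path $\mu_t=\nu_t+\zeta/\sqrt T$. By Birkhoff's theorem, this path almost surely has bounded mean square. Validity and Fatou's lemma give $\liminf_T\Pr(\tau_T\in C_T)\ge1-\alpha$ under the joint law of $(\nu,\zeta,e)$.

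Now condition on $(\nu,x_{1:T})$. This reveals $\zeta/\sqrt T+e_t$ for $t\le T$, and hence the fixed coordinates of $\zeta$. Write $\T_T(f)$ for the Toeplitz matrix of the Fourier coefficients of $f$, and let $U$ stack $T$ identity matrices of order $|J|$. The conditional law of $\sqrt T\tau_T$ is normal with the nonrandom variance
\[
s_T^2=a_J^\top\big(\sigma^{-2}I+T^{-1}U^\top\T_T(f)^{-1}U\big)^{-1}a_J .
\]

The function $\left(\begin{smallmatrix}f&I\\ I&f^{-1}\end{smallmatrix}\right)$ is positive semidefinite, so the matrix $\left(\begin{smallmatrix}\T_T(f)&I\\ I&\T_T(f^{-1})\end{smallmatrix}\right)$ is too. Its Schur complement gives $\T_T(f)^{-1}\preceq\T_T(f^{-1})$. By Fej\'er's theorem, $T^{-1}U^\top\T_T(f^{-1})U\to f(0)^{-1}$. Therefore
\[
\liminf_Ts_T^2\ge a_J^\top\big(\sigma^{-2}I+f(0)^{-1}\big)^{-1}a_J .
\]
As $\sigma\to\infty$, the right side tends to $a_J^\top f(0)a_J\ge(1-\kappa)a^\top f_\Gamma(0)a$.

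Among sets of a given length, the interval centered at the mean has the greatest normal probability. This fact and the concavity of $\Phi$ on $[0,\infty)$ give
\[
\Pr(\tau_T\in C_T)\le\E_\sigma\Big[2\Phi\Big(\frac{\sqrt T|C_T|}{2s_T}\Big)-1\Big]
\le2\Phi\Big(\frac{\sqrt T\,\E_\sigma|C_T|}{2s_T}\Big)-1 .
\]
Hence $\liminf_T\sqrt T\,\E_\sigma|C_T|\ge2z_{1-\alpha/2}\liminf_Ts_T$. The left side does not depend on $\Gamma$ or $\kappa$. Let $\sigma\to\infty$, then let $\kappa\to0$, and take the supremum over $\Gamma$.

\emph{Validity.} Consider a design from the definition of validity. Then $\Gamma_{e,T}(\ell)=(1-|\ell|/T)_+\Gamma(\ell)$, so Assumptions~\ref{ass:plug}, \ref{ass:clt} and~\ref{ass:second}(i) hold. The stacked sample $X$ is Gaussian with a mean $m$ and covariance $\Sigma$ that satisfy $\|m\|^2=O(T)$ and $\|\Sigma\|=O(1)$. Each entry of $T\,\Gamma[x](\ell)$ equals $X^\top NX$ for a symmetric $N$ with $\|N\|\le1$. Since
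\[
\Var(X^\top NX)=2\operatorname{tr}\big((N\Sigma)^2\big)+4m^\top N\Sigma Nm=O(T)
\]
uniformly in $\ell$, Assumption~\ref{ass:second}(ii) holds. Theorem~\ref{thm:sdp}(ii) gives validity.

\emph{Attainment.} If $\xi$ is ergodic and $x_t=\xi_t+\zeta/\sqrt T$, then $\Gamma[x](\ell)\to\Gamma_x(\ell)$ almost surely for each $\ell$. By Lemma~\ref{lem:usc}, $\limsup_T\widehat v^\sharp\le v^\sharp$ almost surely and $\E_\sigma\widehat v^\sharp$ is bounded. So $\sqrt{\widehat v^\sharp}$ is uniformly integrable, and $\limsup_T\E_\sigma\sqrt{\widehat v^\sharp}\le\sqrt{v^\sharp}$.
\end{proof}

\end{document}
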